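\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{A Logarithmic Integral Sets the Limit of Chattering Suppression in Finite-Time Smooth Super-Twisting Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far chattering can be reduced by reshaping the two nonlinearities of a super-twisting controller, while the ideal loop still converges in finite time. The setting is the scalar sliding-variable loop with a constant disturbance and fixed continuous, odd, strictly increasing nonlinearities. A nondecreasing bound $\chi(\mu)$ on the steady control oscillation can be guaranteed for all actuators of lag $\mu\le1$, including delays and holds, if and only if $\int_0^1\ln(1/\chi(\mu))\,d\mu<\infty$. Thus $\exp(-\mu^{-\gamma})$ is attainable for every $\gamma\in(0,1)$, and $\exp(-c/\mu)$ is not. Under a regularity condition met by power and power-logarithm nonlinearities, a first-order motor lag alone imposes the same limit, from almost every initial state. In that setting, for bounds with $\mu\chi'/\chi\to\infty$, the best small-error settling time is found with its sharp asymptotic constant. For comparison, the adaptive smooth law of Wang, Li, He and Gao with parameter $m>2$ is shown to chatter with amplitude at least of order $\mu^{m-1}$ under a small first-order lag, from almost every initial state.
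\end{abstract}

\begin{IEEEkeywords}
Smooth second-order sliding mode control, chattering, actuator dynamics, finite-time convergence, fundamental limitations.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{ttitude} controllers for small helicopters act through motors that respond with a lag. Finite-time controllers typically use unbounded gain near the target, and the lag turns this gain into a persistent oscillation known as chattering. Much effort has therefore gone into controllers that converge in finite time and chatter as little as possible.

The super-twisting algorithm \cite{Levant93} hides its relay behind an integrator. In \cite{Smooth07}, the relay is replaced by a fractional power. In \cite{MO08}, linear terms are added to speed up the motion far from the origin. Wang, Li, He and Gao \cite{Wang} combine both modifications with an adaptive gain for a 3-DOF helicopter. They obtain a family of laws with exponents $(m-1)/m$ and $(m-2)/m$, $m>2$, which give finite-time convergence under constant disturbances and ultimate boundedness under time-varying ones. Their simulations show reduced chattering. However, the reduction is not quantified, and the family invites the question of where further smoothing must stop.

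Chattering caused by an actuator with time constant $\mu$ is predicted by describing functions in \cite{BF05}. In \cite{PVF17}, the super-twisting gains are tuned to minimize the predicted amplitude. Rigorous accuracy and practical stability results for homogeneous systems with parasitic dynamics are given in \cite{LF10,MA23}. These works treat prescribed homogeneous nonlinearities, whose amplitudes scale as powers of $\mu$. General nonlinearities are analyzed without an actuator in \cite{Moreno09,Seeber}. Settling-time integrals of Osgood type are classical \cite{BB00}, and \cite{Abdel26} uses them as lower bounds under gain constraints. We know of no earlier chattering bound that ranges over the shapes of both nonlinearities. Some restriction on the controller structure is needed, since other architectures can achieve fixed-time stabilization despite an unknown delay \cite{ZFW26}.

In this paper the super-twisting structure is kept and its two nonlinearities are free. The limit on a chattering bound $\chi(\mu)$ turns out to be
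\begin{equation}\label{LI}
\int_0^1\ln\frac1{\chi(\mu)}\,d\mu<\infty .
\end{equation}
The contributions, all for the scalar sliding-variable loop, are as follows.
\begin{enumerate}
\item Condition \eqref{LI} is necessary for all continuous, odd, strictly increasing nonlinearities that give finite-time convergence. A zero-order hold with a constant latency enforces it. For regular nonlinearities, a first-order lag enforces it from almost every initial state.
\item Condition \eqref{LI} is sufficient. One fixed controller meets the bound for every actuator of lag $\mu\le1$. It retains fast finite-time convergence with an ideal actuator, and ultimate boundedness under disturbances with an unknown rate bound.
\item For regular nonlinearities, a first-order lag and $\mu\chi'/\chi\to\infty$, the settling time from errors of size $D\to0$ is at least $(\frac12-o(1))\int_0^1\ln^+(D/\chi)\,d\mu$. The constant $\frac12$ is optimal.
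\item With its adaptation running, the law of \cite{Wang} has amplitude at least of order $\mu^{m-1}$ under a small first-order lag, from almost every initial state.
\end{enumerate}

The main new tool is an energy inequality showing that small solutions of the lagged loop must shrink faster than phase volume allows. Using volume to obtain almost-everywhere conclusions is in the spirit of \cite{Rantzer}. The periodic solutions are built from square waves, as in relay theory \cite{Tsypkin}. The controller design uses the change of variables and the quadratic Lyapunov function of \cite{MO08,Moreno09}.

Section II gives the model, two lemmas and the key proposition. Section III contains the lower bounds and the controller design. Section IV compares specific laws, and Section V concludes.

Notation: $\ln^+x=\max\{\ln x,0\}$, $\vol$ is Lebesgue measure, and $f\sim g$ means $f/g\to1$.

\section{Problem Formulation and Preliminaries}

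\subsection{The Dynamics of the Sliding Variable}

Once the known terms of an elevation or pitch channel are cancelled, the sliding variable $s$ and the controller obey
\begin{equation}\label{loop}
\dot s=v+d,\qquad u=-\phi_1(s)+z,\qquad \dot z=-\phi_2(s).
\end{equation}
Here $u$ is the command, $v$ is the actuator output and $d$ is the disturbance, which is constant unless stated otherwise. The lag of the cancelled terms and the motion on the sliding surface are outside this model. Throughout, we write
\[
y=\phi_1(s),\qquad\varphi=z+d,\qquad\Phi_i(s)=\int_0^s\phi_i ,
\]
so that $u+d=\varphi-y$. Setting $v=u$ gives the \emph{ideal loop}
\begin{equation}\label{ideal}
\dot s=\varphi-\phi_1(s),\qquad\dot\varphi=-\phi_2(s).
\end{equation}

The law of \cite[Proposition 1]{Wang} is $\phi_1=\bar\phi_1(L_0s)$, $\phi_2=L_0\bar\phi_2(L_0s)$, where
\begin{equation}\label{wang}
\begin{aligned}
\bar\phi_1(x)&=k_1|x|^{\frac{m-1}m}\sgn x+k_2x,\\
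\bar\phi_2(x)&=k_3|x|^{\frac{m-2}m}\sgn x+k_4x,\\
\dot L_0&=\kappa\ \text{ if }|s|\ge\varepsilon_0,\qquad\dot L_0=0\ \text{ otherwise}.
\end{aligned}
\end{equation}

Fix $B\ge1$. An \emph{actuator of lag $\mu$} is a map
\begin{equation}\label{act}
v(t)=\int_{[0,\infty)}u(t-\tau)\,\nu_t(d\tau),
\end{equation}
where the signed measures $\nu_t$ depend measurably on $t$ and
\[
\int\nu_t(d\tau)=1,\quad\int|\nu_t|(d\tau)\le B,\quad\int\tau\,|\nu_t|(d\tau)\le\mu .
\]
For $t<0$, $u$ is an arbitrary bounded Borel function. This class contains delays, holds and cascades of lags. In particular it contains the first-order motor lag
\begin{equation}\label{lag}
\mu\dot v=u-v
\end{equation}
with any initial value $v(0)$.

\begin{assumption}\label{A1}
The functions $\phi_1,\phi_2$ are continuous, odd and strictly increasing on $\mathbb R$.
\end{assumption}

\begin{assumption}\label{A2}
The functions $\phi_1,\phi_2$ are $C^1$ on $(0,\infty)$, and $\phi_1/\phi_2$ is monotone for small $s>0$. As $s\downarrow0$, each $s\phi_i'/\phi_i$ has a limit $\alpha_i\in(0,\infty)$, and $\rho=\phi_1\phi_1'/\phi_2$ has a limit $\rho_0\in[0,\infty]$.
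\end{assumption}

Assumption \ref{A1} is always in force, and a pair that also satisfies Assumption \ref{A2} is called \emph{regular}. The conditions at $0$ hold whenever both functions are, near $0^+$, finite sums of terms $c\,s^\alpha\ln^\beta(1/s)$ with $\alpha>0$. This includes \eqref{wang} for each fixed $L_0$.

\subsection{Definitions and Lemmas}

Along \eqref{ideal}, the energy $\varphi^2/2+\Phi_2(s)$ has derivative $-\phi_1\phi_2\le0$. Hence the origin is stable, and a solution that reaches it stays there.

\begin{definition}
The pair $(\phi_1,\phi_2)$ is \emph{finite-time convergent} if every solution of \eqref{ideal} reaches the origin in finite time. The supremum of the arrival times over solutions with $|y(0)|,|\varphi(0)|\le D$ is denoted by $T(D)$.
\end{definition}

\begin{definition}
The \emph{chattering amplitude} of a solution of \eqref{loop}, \eqref{act} is
\[
U=\limsup_{t\to\infty}|u(t)+d|,
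\]
with $U=\infty$ if the solution escapes in finite time. A \emph{profile} is a nondecreasing function $\chi:(0,1]\to(0,1]$.
\end{definition}

The vector fields below need not be Lipschitz, so Liouville's formula requires a justification.

\begin{lemma}\label{Lvol}
Consider $\dot s=x_1$, $\dot x=F(s,x)$ on $\mathbb R\times\Omega$, with $\Omega\subset\mathbb R^n$ open. Suppose that $F$ is $C^1$ for $s$ outside a finite set $\Sigma$, that $F$ and $\partial F/\partial x$ are locally bounded on $\mathbb R\times\Omega$, and that $\operatorname{div}_xF=-1/\mu$. Then there is a Borel set $G$ of full measure on which the forward solution $X(t)=(s(t),x(t))$ is unique and continuous in $X(0)$. For every Borel set $Q$ and $t\ge0$,
\begin{equation}\label{liou}
\vol\{X(0)\in G:\ X(t)\in Q\}\le e^{t/\mu}\vol Q .
\end{equation}
\end{lemma}

\begin{proof}
Let $Z=\{s\in\Sigma,\ x_1=0\}$. We first show that outside $Z$ there is a unique continuous local flow, which multiplies volume by $e^{-t/\mu}$. This is classical where $s\notin\Sigma$.

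Where $x_1\ne0$, take $s$ as the independent variable. The Carath\'eodory equation $dx/ds=F/x_1$ has a unique solution, which is $C^1$ in its value $x^0$ on a section $s=s^0$. Its Jacobian $\Lambda$ satisfies
\[
\frac{d}{ds}\ln\Lambda=-\frac1{\mu x_1}-\frac{F_1}{x_1^2}.
\]
Hence $\Lambda|x_1|=|x_1^0|e^{-t/\mu}$, with $t$ the time from the section. In the flow-box coordinates $(t,x^0)$ the volume element is therefore $|x_1^0|e^{-t/\mu}dt\,dx^0$, which proves the claim.

Now consider initial states outside $Z$ whose solutions first meet $Z$ by a time $t_1$, while staying in a compact set $K$. At one of $O(1/\eta)$ multiples of $\eta$ before the meeting, such a solution is in $K$ and within $O(\eta)$ of $Z$. That region has volume $O(\eta^2)$. These initial states thus have outer measure $O(\eta)$ for all small $\eta>0$, so they form a null set. Exhausting $t_1$ and $K$ gives $G$.
\end{proof}

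For a regular pair and small $y>0$, define
\begin{equation}\label{theta}
\begin{gathered}
g(y)=\phi_2(\phi_1^{-1}(y)),\qquad\vartheta(y)=\frac y{g(y)},\\
I(D)=\int_0^D\vartheta(y)\frac{dy}y .
\end{gathered}
\end{equation}
The function $\vartheta$ is the integral time of the controller at amplitude $y$. Put $b=\alpha_2/\alpha_1$. Assumption \ref{A2} gives, as $y\downarrow0$,
\begin{equation}\label{index}
\frac{y\vartheta'(y)}{\vartheta(y)}\to1-b,\qquad\frac{\phi_1'(s)}{\phi_2'(s)}\sim\frac{\vartheta(y)}b .
\end{equation}
We regard $\rho$ as a function of $|y|$. For $s\ne0$, \eqref{ideal} becomes
\begin{equation}\label{yphi}
\vartheta(|y|)\,\dot y=\rho\,(\varphi-y),\qquad\vartheta(|y|)\,\dot\varphi=-y .
\end{equation}

\begin{lemma}\label{Ltime}
Let the pair be regular and let $0<\epsilon<1/2$. There is $c>0$ such that, for all small $D$, some solution of \eqref{ideal} with $|y(0)|,|\varphi(0)|\le D$ needs time at least
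\[
(\tfrac12-\epsilon)\,I(cD)\in(0,\infty]
\]
to reach the origin. Consequently, if the pair is finite-time convergent, then $I$ is finite, $\vartheta$ is nondecreasing near $0$, $\vartheta(0^+)=0$ and $b\le1$.
\end{lemma}

\begin{proof}
By stability, $\rho$ stays as close to $\rho_0$ as desired when $D$ is small. There are three cases.

\textbf{Case 1: $\rho_0>4$.} Start at $(y,\varphi)=(0,D)$. On the ray $y=0$, $\varphi>0$, we have $\dot s>0$. On the ray $y=2\varphi>0$,
\[
\vartheta\,\frac d{dt}(2\varphi-y)=(\rho/2-2)\,y>0 .
\]
So $0\le y\le2\varphi$ until arrival, and $\dot\varphi\ge-g(2\varphi)$. The arrival time is at least $I(2D)/2$.

\textbf{Case 2: $\rho_0=0$.} Start at $(y,\varphi)=(D,0)$. Let $\Gamma=\Phi_2\circ\phi_1^{-1}$, so that $\Gamma'(p)=p/\rho(p)$. Define $p\ge|y|$ by $\Gamma(p)=\varphi^2/2+\Gamma(|y|)$. Then
\[
p\dot p/\rho(p)=-|y|g(|y|)\ge-pg(p).
\]
For small $D$ this gives $\dot p\ge-g(p)$, so the arrival time is at least $I(D)$.

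\textbf{Case 3: $0<\rho_0\le4$.} Start at $(0,D)$. We may suppose that the origin is reached. Before arrival the zeros of $s$ are simple, and $1/\vartheta=\phi_1'/\rho$ is integrable across them. In the time $\tau=\int dt/\vartheta(|y|)$, the vector $\xi=(y,\varphi)^T$ satisfies
\begin{equation}\label{tau}
\frac{d\xi}{d\tau}=A_\rho\,\xi,\qquad A_\rho=\begin{bmatrix}-\rho&\rho\\-1&0\end{bmatrix}.
\end{equation}
Both eigenvalues of $A_{\rho_0}$ have real part $-\rho_0/2\ge-2$. Using a quadratic norm adapted to $A_{\rho_0}$, we get
\[
|\xi(\tau)|\ge c'De^{-(2+\epsilon)\tau}
\]
for small $D$, with $c'>0$ independent of $D$. So $\tau$ runs over $[0,\infty)$, and the arrival time is $\int_0^\infty\vartheta(|y|)\,d\tau$. Since this is finite, the monotone function $\vartheta$ must be nondecreasing.

The ratio $r=y/\varphi$ obeys $dr/d\tau=\rho(1-r)+r^2$, which lies in $[\rho_0/4,8]$ when $|r|\le1/2$. For $\eta\le1/4$, a visit to $|r|\le\eta$ thus lasts at most $8\eta/\rho_0$, and successive visits are at least $1/32$ apart. Choose $\eta$ so that the visits fill at most a fraction $\epsilon$ of each unit $\tau$-interval. Outside them $|y|\ge\eta|\xi|/2$. The arrival time is therefore at least
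\[
(1-\epsilon)\sum_{n\ge1}\vartheta\big(\tfrac12\eta c'De^{-(2+\epsilon)n}\big)\ge\frac{1-\epsilon}{2+\epsilon}\,I(cD),
\]
where $c=\frac12\eta c'e^{-2-\epsilon}$. The last fraction exceeds $\frac12-\epsilon$.

The final assertions follow from $I<\infty$, the monotonicity of $\vartheta$ and \eqref{index}.
\end{proof}

\subsection{A New Proposition}

The next result locates the amplitude below which a motor lag forces oscillation. It uses neither homogeneity nor a harmonic approximation.

\begin{proposition}\label{P1}
Let $\phi_1,\phi_2$ be $C^1$ on $(0,\infty)$, and suppose that
\begin{equation}\label{cond}
\mu\phi_2'(s)>\phi_1'(s)\qquad\text{for }0<s<a .
\end{equation}
Then, for almost every initial state $(s,v,z)$, the solution of \eqref{loop}, \eqref{lag} either escapes in finite time or has $\limsup|s|\ge a$. Moreover, $U\ge\phi_1(a)/2$ for these states.
\end{proposition}

\begin{proof}
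Steps 1 and 2 show that a solution with $\limsup|s|<a$ tends to zero quickly. Step 3 shows that such solutions are exceptional, and Step 4 passes to the control signal.

\textbf{Step 1.} Put $w=v+d$, $q=(\varphi-w)/\mu$ and $\psi=\phi_2-\phi_1/\mu$. The loop becomes
\begin{equation}\label{swq}
\dot s=w,\quad\dot w=q-\phi_1(s)/\mu,\quad\mu\dot q=-q-\psi(s).
\end{equation}
Consider a solution with $|s|\le a$ for all $t\ge t_0$. By \eqref{cond}, $\psi$ is strictly increasing on $[-a,a]$. Redefine it outside this interval to make it an odd increasing homeomorphism of $\mathbb R$. Let $\sigma=\psi^{-1}(-q)$ and
\[
W=\frac{w^2}2+\frac{\Phi_1(s)}\mu-qs-\int_0^q\psi^{-1}.
\]
For $t\ge t_0$, differentiation gives $\dot W=-\dot q\,(s-\sigma)$, that is,
\begin{equation}\label{Wdot}
\mu\dot W=(s-\sigma)\big(\psi(s)-\psi(\sigma)\big)\ge0 .
\end{equation}

By \eqref{swq}, $q$ and $\ddot s$ are bounded. Since $s$ is bounded, so is $w=\dot s$. The function $W$ is constant on the $\omega$-limit set, and through each point of that set passes a solution contained in it. On such a solution $s=\sigma$, so $\dot q=0$ and $s$ is constant. Then $w=0$ and $q=\phi_1(s)/\mu=-\psi(s)$, which forces $\phi_2(s)=0$. Hence the state tends to the origin, and $W\le0$ for $t\ge t_0$.

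\textbf{Step 2.} Let $\Psi(s)=\int_0^s\psi$. Since $\int_0^q\psi^{-1}=\sigma\psi(\sigma)-\Psi(\sigma)$, \eqref{Wdot} yields
\[
\mu\dot W+W=\frac{w^2}2+\frac{\Phi_1(s)}\mu+(s-\sigma)\psi(s)+\Psi(\sigma).
\]
By convexity of $\Psi$, the last two terms add up to at least $\Psi(s)\ge0$. Thus
\[
\frac d{dt}\big(e^{t/\mu}W\big)\ge\frac{e^{t/\mu}w^2}{2\mu}.
\]
Because $W\le0$, it follows that
\begin{equation}\label{L2}
\int_{t_0}^\infty e^{t/\mu}w^2\,dt<\infty .
\end{equation}
The Cauchy--Schwarz inequality applied to $s(t)=-\int_t^\infty w$ then gives $s=o(e^{-t/(2\mu)})$.

\textbf{Step 3.} Lemma \ref{Lvol} applies with $x=(w,\varphi)$ and $\Sigma=\{0\}$. Let $S\subset G$ be the Borel set of initial states whose solutions are global and have $\limsup|s|<a$. For $\eta>0$, consider the boxes
\[
Q_t=\{|s|\le e^{-t/(2\mu)},\ |w|\le e^{-t/(2\mu)},\ |\varphi|\le\eta\}.
\]
By \eqref{liou}, the initial states with $X(t)\in Q_t$ have volume at most $8\eta$, for every $t$.

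For a solution starting in $S$, the fraction of $t\in[n,n+1]$ with $X(t)\in Q_t$ tends to $1$. This follows from $\varphi\to0$, the estimate on $s$, and Chebyshev's inequality in \eqref{L2}. Fubini's theorem and Fatou's lemma now give $\vol S\le8\eta$. Hence $\vol S=0$.

\textbf{Step 4.} Suppose that $|\varphi-y|\le U'$ for large $t$, and let $\eta>0$. Whenever $|\varphi|\ge U'+\eta$, the variable $y$ has the sign of $\varphi$ and $|y|\ge\eta$. So $|\varphi|$ decreases at a rate bounded away from zero. Thus $\limsup|\varphi|\le U'$, and every global solution satisfies
\begin{equation}\label{yU}
\limsup|y|\le2U .
\end{equation}
This gives the last assertion.
\end{proof}

\section{Lower Bounds and Controller Design}

We first prove that \eqref{LI} is necessary, for two kinds of actuator. A matching controller is then designed, and its settling time is optimized.

\subsection{Lower Bound with a Zero-Order Hold}

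A hold with period $h$ and constant latency $\ell\in[0,2h)$ is
\begin{equation}\label{hold}
v(t)=u(jh-\ell),\qquad jh\le t<(j+1)h .
\end{equation}
It is an actuator of lag $3h$. No regularity is needed in this case.

\begin{theorem}\label{T1}
Under Assumption \ref{A1}, suppose that some solution of \eqref{ideal} with $|s(0)|=a_0>0$ reaches the origin at time $T_0$. There is a nondecreasing function $a(h)\in(0,a_0]$ with
\begin{equation}\label{T1eq}
\int_0^\infty\ln\frac{a_0}{a(h)}\,dh\le8T_0
\end{equation}
that has the following property. For each $h>0$ and some $\ell\in[0,2h)$, the loop \eqref{loop}, \eqref{hold} has a $2h$-periodic solution with $\max|s|=a(h)$ and $U\ge2a(h)/h$.
\end{theorem}

\begin{proof}
Let $N(a)=\max\{\phi_1(a),\sqrt{\Phi_2(a)}\}$ and
\[
a(h)=\max\{a\in[0,a_0]:\ hN(a)\ge2a\}.
\]
Step 1 proves \eqref{T1eq}, and Step 2 constructs the periodic solution.

\textbf{Step 1.} For $0<a\le a_0$, let $t_a$ be the last time at which the given solution has $|s|=a$. Fix $t\ge t_a$ and suppose that $\varphi(t)>2\phi_1(a)$. Until $\varphi$ first drops to $2\phi_1(a)$, we have $\dot s\ge\varphi/2>0$, and hence
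\[
-\frac d{dt}\varphi^2=2\varphi\,\phi_2(s)\le4\max\{\phi_2(s),0\}\,\dot s .
\]
Integration gives $\varphi(t)^2\le4\phi_1(a)^2+4\Phi_2(a)\le8N(a)^2$. The same bound holds for $\varphi(t)<-2\phi_1(a)$ by symmetry, and trivially otherwise. So $|\dot s|\le4N(a)$ after $t_a$.

It follows that $a-a'\le4N(a)(t_{a'}-t_a)$ for $0<a'<a$. Summing over fine partitions yields $\int_0^{a_0}da/N(a)\le4T_0$. Since $a(h)<a\le a_0$ implies $h<2a/N(a)$, Fubini's theorem gives
\[
\int_0^\infty\ln\frac{a_0}{a(h)}\,dh\le\int_0^{a_0}\frac{2a}{N(a)}\,\frac{da}a\le8T_0 .
\]
In particular, the nondecreasing function $a(h)$ is positive.

\textbf{Step 2.} Put $a=a(h)$ and $V=2a/h\le N(a)$. Define $s(t)=a-Vt$ on $[0,h]$ and extend it by $s(t+h)=-s(t)$. Let
\[
\varphi(t)=-\int_0^t\phi_2(s),\qquad\tilde u=\varphi-\phi_1(s).
\]
Oddness gives $\varphi(h)=0$, so $\varphi$ and $\tilde u$ also change sign under a shift by $h$. Moreover,
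\[
\tilde u(0)=-\phi_1(a),\qquad\tilde u(h/2)=-\Phi_2(a)/V,
\]
and one of these numbers is at most $-V$. By continuity, $\tilde u(-\ell)=-V$ for some $\ell\in[0,2h)$. Then $\tilde u(jh-\ell)=(-1)^{j+1}V$, which equals $\dot s$ on $(jh,(j+1)h)$. Thus $u=\tilde u-d$ and $z=\varphi-d$ give the required solution.
\end{proof}

\subsection{Lower Bound with a First-Order Lag}

Theorem \ref{T1} selects a latency and an initial state. For regular pairs neither selection is needed.

\begin{theorem}\label{T2}
For every regular finite-time convergent pair there is a profile $\chi_0$ satisfying \eqref{LI} with the following property. For each $\mu\in(0,1]$, the loop \eqref{loop}, \eqref{lag} has $U\ge\chi_0(\mu)$ from almost every initial state.
\end{theorem}

\begin{proof}
By Lemma \ref{Ltime} and \eqref{index}, choose $y_0\le1$ so that $\vartheta$ is nondecreasing, $\phi_2'>0$ and $\phi_1'/\phi_2'<2\vartheta(y)/b$ for $0<y\le y_0$. Since $\vartheta(0^+)=0$, we may define
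\[
y(\mu)=\max\{y\in(0,y_0]:\ \vartheta(y)\le b\mu/2\}.
\]
Condition \eqref{cond} holds with $a=\phi_1^{-1}(y(\mu))$. Proposition \ref{P1} gives the bound with $\chi_0(\mu)=y(\mu)/2$. Finally, Fubini's theorem and Lemma \ref{Ltime} give
\[
\int_0^\infty\ln\frac{y_0}{y(\mu)}\,d\mu=\frac2b\,I(y_0)<\infty .\qedhere
\]
\end{proof}

\subsection{Controller Design for a Prescribed Profile}

We now choose the integral time first. Call $\vartheta:(0,\infty)\to(0,\infty)$ a \emph{generator} if it is bounded and $C^1$, and
\[
0\le\frac{y\vartheta'}\vartheta\le\frac12,\qquad\lim_{y\downarrow0}\frac{y\vartheta'}\vartheta=0,\qquad I(1)<\infty .
\]
The controller is the odd pair defined, for positive arguments, by
\begin{equation}\label{design}
\phi_1^{-1}(y)=\frac14\int_0^y\vartheta,\qquad\phi_2(s)=\frac{\phi_1(s)}{\vartheta(\phi_1(s))}.
\end{equation}
The function $g(y)=y/\vartheta(y)$ increases strictly from $0$ to $\infty$. Also $\phi_1'=4/\vartheta$, so $\rho\equiv4$. L'H\^opital's rule gives $\alpha_1=\alpha_2=1$. Hence the pair is regular.

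\begin{proposition}\label{P2}
There are an absolute constant $C$ and a constant $C_0=C_0(B)$ such that, for every generator, the pair \eqref{design} has the following properties.

(i) It is finite-time convergent, and $T(D)\le C\,I(CD)$ for all $D>0$.

(ii) Suppose that $\vartheta(Y_*)\ge C_0\mu$ and $|\dot d|\le\delta$. For every actuator of lag $\mu$, every maximal solution is global and satisfies
\[
\limsup_{t\to\infty}\,(|y|+|\varphi|)\le\max\{Y_*,\,g^{-1}(C_0\delta)\}.
\]
\end{proposition}

\begin{proof}
Let $\Delta=v-u$ and $\xi=(y,\varphi)^T$. Step 1 bounds $\xi$ in terms of $\Delta$. Step 2 bounds the increments of $u$, and Steps 3 and 4 close the loop.

\textbf{Step 1.} We have $\dot s=\varphi-y+\Delta$. For $s\ne0$,
\[
\vartheta(|y|)\,\dot\xi=A_4\xi+\big(4\Delta,\ \vartheta(|y|)\dot d\big)^T .
\]
The matrix $A_4$ is Hurwitz. Choose a quadratic Lyapunov norm for it, scaled so that $\|\xi\|\ge|y|+|\varphi|$. With absolute constants $c_1,c_2>0$,
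\[
\frac d{dt}\|\xi\|\le\frac{-c_1\|\xi\|+c_2|\Delta|}{\vartheta(|y|)}+c_2\delta\qquad(s\ne0).
\]
Put $C_1=\max\{4c_2/c_1,\|(0,1)^T\|\}\ge1$. On an interval where $|\Delta|\le E$, we obtain
\begin{equation}\label{iss}
\begin{gathered}
\frac d{dt}\|\xi\|\le-\frac{c_1}2\,g(\|\xi\|)\\
\text{whenever }\|\xi\|>\max\{C_1E,\ g^{-1}(C_1\delta)\}.
\end{gathered}
\end{equation}
In this range, $s=0$ implies $|\varphi|>E$, so the zeros of $s$ are isolated. The continuous function $\|\xi\|$ therefore satisfies \eqref{iss} in integrated form across them. Taking $E=\delta=0$ proves (i).

\textbf{Step 2.} Set $\eta=1/(12BC_1)$ and $C_0=5/\eta^2\ge C_1$. Suppose that $\|\xi\|\le Y$ and $|\Delta|\le E$ on an interval, where $Y\ge Y_*$. Then $|\dot z|\le Y/\vartheta(Y)$ and $|\dot s|\le Y+E$.

Where $|\phi_1|\ge\eta Y$, the slope of $\phi_1$ is at most $4/\vartheta(\eta Y)\le4/(\eta\vartheta(Y))$. On the remaining interval $\phi_1$ varies by $2\eta Y$. Since $\vartheta(Y)\ge C_0\mu$, any two times in the given interval satisfy
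\begin{equation}\label{inc}
\begin{aligned}
|u(t)-u(t')|&\le2\eta Y+\frac{5(Y+E)}{\eta\,\vartheta(Y)}|t-t'|\\
&\le2\eta Y+\eta(Y+E)\frac{|t-t'|}\mu .
\end{aligned}
\end{equation}

\textbf{Step 3.} On a compact interval $[0,t_1]$ of existence, take $Y=\max\{Y_*,\sup\|\xi\|\}$ and $E=\sup|\Delta|<\infty$. Let $H=\sup_{t<0}|u(t)-u(0)|$. Inserting \eqref{inc} into
\[
\Delta(t)=\int\big(u(t-\tau)-u(t)\big)\,\nu_t(d\tau)
\]
gives
\begin{equation}\label{sg}
E\le2B\eta Y+\eta(Y+E)+BH .
\end{equation}
Hence $C_1E\le Y/2+2BC_1H$. Together with \eqref{iss}, this implies
\[
Y\le\max\{Y_*,\ \|\xi(0)\|,\ 4BC_1H,\ g^{-1}(C_1\delta)\}.
\]
The bound does not depend on $t_1$. So the solution is global, and $\xi$ and $\Delta$ are bounded.

\textbf{Step 4.} Let $Y_\infty=\limsup\|\xi\|$ and $E_\infty=\limsup|\Delta|$, and suppose that $Y_\infty>Y_*$. Apply \eqref{inc} on $[t_0,\infty)$. The past before $t_0$ adds to the bound on $|\Delta(t)|$ at most
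\[
\frac{\mu}{t-t_0}\,\sup_{t'<t_0}|u(t')-u(t_0)|,
\]
by the moment condition on $\nu_t$. Letting $t\to\infty$ and then $t_0\to\infty$ gives \eqref{sg} for $Y_\infty,E_\infty$ with $H=0$. Thus $C_1E_\infty\le Y_\infty/2$. Now \eqref{iss} gives $Y_\infty\le\max\{Y_\infty/2,g^{-1}(C_1\delta)\}$, which proves (ii).
\end{proof}

\begin{theorem}\label{T3}
Let the profile $\chi$ satisfy \eqref{LI}. There is a regular finite-time convergent pair with the following properties.

(i) $T(D)\to0$ as $D\to0$, and $T(D)=O(\ln D)$ as $D\to\infty$.

(ii) For every $\mu\in(0,1]$, every actuator of lag $\mu$ and every disturbance with $|\dot d|\le\delta$, all solutions satisfy
\[
\limsup_{t\to\infty}\,(|y|+|\varphi|)\le\max\{\chi(\mu),\ 2C_0^2\delta\}.
\]
In particular, $U\le\chi(\mu)$ for constant disturbances. The pair depends only on $\chi$ and $B$.
\end{theorem}

\begin{proof}
Put $x(y)=\ln(1+1/y)$ and $x_r=1+x(\chi(r))$ for $0<r\le1$. By \eqref{LI}, $x_r$ is integrable in $r$. Define
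\[
\vartheta(y)=2C_0\int_0^1\Big(1+\frac{x(y)}{4x_r}\Big)^{-2}dr .
\]
Then $\vartheta\le2C_0$, and differentiation gives $0\le y\vartheta'/\vartheta\le2/(4+x(y))$. Since $x(y)\ge\ln(1/y)$, we also have $I(1)\le8C_0\int_0^1x_r\,dr<\infty$. So $\vartheta$ is a generator, and (i) follows from Proposition \ref{P2}(i).

For $r\le\mu$ we have $x_r\ge x(\chi(\mu))$. Hence
\[
\vartheta(\chi(\mu))\ge2C_0\,(4/5)^2\mu\ge C_0\mu .
\]
Apply Proposition \ref{P2}(ii) with $Y_*=\chi(\mu)$, and use $g(y)\ge y/(2C_0)$.
\end{proof}

\begin{corollary}\label{C1}
For a profile $\chi$ and constant disturbances, the following are equivalent.

(a) Condition \eqref{LI} holds.

(b) Some finite-time convergent pair satisfying Assumption \ref{A1} has $U\le\chi(\mu)$ for all $\mu\in(0,1]$, all actuators of lag $\mu$ and all solutions.

(c) Some regular finite-time convergent pair has, for each $\mu\in(0,1]$, $U\le\chi(\mu)$ under the lag \eqref{lag} on a set of initial states of positive measure.
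\end{corollary}

\begin{proof}
Theorem \ref{T3} shows that (a) implies (b) and (c). Under (b), Theorem \ref{T1} with $h=\mu/3$ gives $\chi(\mu)\ge a(\mu/3)$, and (a) follows from \eqref{T1eq}. Under (c), Theorem \ref{T2} gives $\chi\ge\chi_0$, and hence (a).
\end{proof}

\subsection{The Best Settling Time}

The size of the logarithmic integral also measures the settling time that a profile costs. Define
\[
J(D)=\int_0^1\ln^+\frac D{\chi(\mu)}\,d\mu .
\]

\begin{theorem}\label{T4}
Let the profile $\chi$ satisfy \eqref{LI} and be $C^1$ near $0^+$, with $\mu\chi'(\mu)/\chi(\mu)\to\infty$ as $\mu\downarrow0$. Let $\mathcal P$ be the set of regular finite-time convergent pairs for which all solutions of \eqref{loop}, \eqref{lag} have $U\le\chi(\mu)$ whenever $\mu$ is small enough. Then every pair in $\mathcal P$ satisfies
\[
\liminf_{D\downarrow0}\frac{T(D)}{J(D)}\ge\frac12 .
\]
For each $\epsilon>0$, some pair in $\mathcal P$ satisfies
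\[
\limsup_{D\downarrow0}\frac{T(D)}{J(D)}\le\frac{1+\epsilon}2 .
\]
\end{theorem}

\begin{proof}
Near $0$, the inverse $\vartheta_\chi=\chi^{-1}$ exists and $y\vartheta_\chi'/\vartheta_\chi\to0$. For small $D$, $J(D)=\int_0^D\vartheta_\chi(y)\,dy/y$. Consequently, for every $c>0$,
\begin{equation}\label{slow}
\vartheta_\chi(cy)\sim\vartheta_\chi(y),\qquad J(cD)\sim J(D).
\end{equation}
Step 1 proves the lower bound. Steps 2 and 3 show that it is sharp.

\textbf{Step 1.} Take a pair in $\mathcal P$ and $0<\epsilon<1/2$. Suppose that $\vartheta(3\chi(\mu))\le(1-\epsilon)b\mu$ for a sufficiently small $\mu$. Then \eqref{index} and Proposition \ref{P1} give solutions with $U\ge3\chi(\mu)/2$, a contradiction. Hence
\[
\vartheta(3y)\ge(1-\epsilon)\,b\,\vartheta_\chi(y)\qquad\text{for small }y .
\]
The right side decays more slowly than every positive power of $y$, so \eqref{index} excludes $b<1$. Thus $b=1$, and Lemma \ref{Ltime} gives
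\[
T(D)\ge(\tfrac12-\epsilon)(1-\epsilon)\,J(cD/3).
\]
Use \eqref{slow} and let $\epsilon\to0$.

\textbf{Step 2.} Given $\epsilon>0$, choose a generator equal to $(1+\epsilon)\vartheta_\chi$ near $0$. One is obtained by cutting off the logarithmic derivative of this function. For the pair \eqref{design}, equation \eqref{tau} has the constant matrix $A_4$, with double eigenvalue $-2$. For each $\lambda\in(0,2)$ we therefore have $|y(\tau)|\le C_\lambda De^{-\lambda\tau}$, and
\[
T(D)\le\int_0^\infty\vartheta(C_\lambda De^{-\lambda\tau})\,d\tau=\frac{1+\epsilon}\lambda\,J(C_\lambda D)
\]
for small $D$. The upper bound follows from \eqref{slow} as $\lambda\uparrow2$.

\textbf{Step 3.} It remains to show that this pair lies in $\mathcal P$. Otherwise there are $\mu_n\to0$ and solutions with
\[
Y_n:=\limsup_{t\to\infty}\,(|y|+|\varphi|)>\chi(\mu_n).
\]
Put $\vartheta_n=\vartheta(Y_n)$. For large $n$, monotonicity and Proposition \ref{P2}(ii) give
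\[
(1+\epsilon)\mu_n\le\vartheta_n\le C_0\mu_n .
\]
So $Y_n\to0$ and, along a subsequence, $\mu_n/\vartheta_n\to\beta\in(0,1)$.

Measure time in units of $\vartheta_n$, the variables $y,\varphi,w=v+d$ in units of $Y_n$, and $s$ in units of $Y_n\vartheta_n$. By \eqref{design} and \eqref{slow}, both rescaled nonlinearities converge to $s\mapsto4s$. The convergence is locally uniform because they are monotone.

In these units $\limsup|w|\le1$, by \eqref{lag}. Shift time so that $|y|+|\varphi|\ge1/2$ at time $0$, while $|y|,|\varphi|,|w|\le2$ on $[-n,\infty)$. By the Arzel\`a--Ascoli theorem, a subsequence converges to a nonzero solution, bounded on all of $\mathbb R$, of
\[
\dot s=w,\qquad\beta\dot w=-w+\varphi-4s,\qquad\dot\varphi=-4s .
\]
The characteristic polynomial $\beta p^3+p^2+4p+4$ is Hurwitz for $0<\beta<1$. No such solution exists, and the proof is complete.
\end{proof}

\section{Comparative Examples}

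The comparisons in this section are analytical. The first treats the law of \cite{Wang}, the second a logarithmic law, and the third the boundary of \eqref{LI}.

\subsection{Example I: The Adaptive Power Law}

\begin{corollary}\label{C2}
Consider \eqref{loop}, \eqref{wang}, \eqref{lag} with $m>2$ and arbitrary positive $k_1,\dots,k_4,\kappa,\varepsilon_0$. Fix $L_*>0$. For each small $\mu$ and almost every initial state $(s,v,z,L_0)$ with $L_0\ge L_*$,
\[
U\ge(1+o(1))\,\frac{k_1}2\left(\frac{(m-2)k_3L_*}{(m-1)k_1}\,\mu\right)^{m-1}.
\]
The term $o(1)$ tends to $0$ with $\mu$ and does not depend on the initial state.
\end{corollary}

\begin{proof}
As $x\downarrow0$,
\[
\frac{\bar\phi_1'(x)}{\bar\phi_2'(x)}\sim\frac{(m-1)k_1}{(m-2)k_3}\,x^{1/m}.
\]
Let $\bar x$ be the first positive point where this ratio equals $\mu L_*$. Take $\mu$ so small that $\bar x$ exists and $\bar x\le L_*\varepsilon_0$. It suffices to prove that $U\ge\bar\phi_1(\bar x)/2$ almost everywhere.

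For a frozen gain $L\ge L_*$, condition \eqref{cond} holds with $a=\bar x/L$. Let $Q$ be the set of states $(s,v,z,L)$, $L\ge L_*$, from which the frozen loop has a solution with $\limsup|Ls|<\bar x$. Lemma \ref{Lvol}, applied with $\dot L=0$, shows that $Q$ is Lebesgue measurable. It is null by Proposition \ref{P1} and Fubini's theorem.

The proof of \eqref{yU} also applies to the adaptive loop, since $L_0\ge L_*$. So $U<\bar\phi_1(\bar x)/2$ implies $\limsup|L_0s|<\bar x$. Then $|s|<\varepsilon_0$ eventually, the gain freezes, and the state lies in $Q$ at some integer time. Lemma \ref{Lvol} applies to the adaptive loop with $\Sigma=\{0,\pm\varepsilon_0\}$. By \eqref{liou}, only a null set of initial states reaches $Q$ at an integer time.
\end{proof}

The simulations of \cite{Wang} use $m=3$, $k_1=2$ and $k_3=4$, for which the bound reads $U\ge(1+o(1))(L_*\mu)^2$. Raising $m$ raises the exponent, but the amplitude of every member of the family stays above a power of $\mu$.

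\subsection{Example II: A Logarithmic Law}

Let $\chi(\mu)=\exp(-\mu^{-\gamma})$ with $0<\gamma<1$. This profile satisfies \eqref{LI} and decays faster than every power of $\mu$. For small $D$,
\[
J(D)=\frac\gamma{1-\gamma}\Big(\ln\frac1D\Big)^{1-1/\gamma}.
\]
For $\gamma=1/2$, the pair constructed in Theorem \ref{T4} satisfies, as $s\downarrow0$,
\[
\phi_1(s)\sim\frac{4s}{1+\epsilon}\ln^2\frac1s,\qquad\phi_2(s)\sim\frac{4s}{(1+\epsilon)^2}\ln^4\frac1s .
\]
Under a small first-order lag its amplitude is at most $e^{-1/\sqrt\mu}$. Its settling time is at most $(1+\epsilon+o(1))/(2\ln(1/D))$. No regular pair with this amplitude bound has $T(D)$ below $(1-o(1))/(2\ln(1/D))$.

\begin{remark}
There is also a cost in accuracy under slow ramps. With an ideal actuator and $\dot d=\delta$, the equilibrium satisfies $\phi_2(s)=\delta$. For small $\delta$, this offset is of order $\delta/\ln^4(1/\delta)$ here, and of order $\delta^{m/(m-2)}$ for \eqref{wang} with a fixed gain.
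\end{remark}

\subsection{Example III: The Boundary}

By Corollary \ref{C1}, the first of the profiles
\[
\exp\Big(-\frac1{\mu\ln^2(e^2/\mu)}\Big),\qquad\exp\Big(-\frac1{\mu\ln(e/\mu)}\Big)
\]
is attainable in the senses (b) and (c), and the second is attainable in neither. The profile $\exp(-c/\mu)$ is likewise unattainable, however small $c>0$ is.

\section{Conclusion}

For the scalar super-twisting loop with continuous, odd, strictly increasing nonlinearities, finite-time convergence is compatible with a chattering bound over all actuators of a given lag exactly when the logarithm of that bound is integrable. For regular nonlinearities, a first-order lag imposes the same limit from almost every initial state. In that setting, bounds with $\mu\chi'/\chi\to\infty$ cost a settling time asymptotically at least half the truncated logarithmic integral, and this constant is optimal. The adaptive power laws of \cite{Wang} can thus be improved beyond every power of the lag, but not to exponential order, by another fixed pair of nonlinearities. Two questions are not settled here: whether Theorem \ref{T2} holds without regularity, and what the limit is when the lag also acts on the terms that define the sliding surface.

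\end{document}
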